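\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,cite}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newcommand{\one}{\mathbf 1}
\newcommand{\cA}{\mathcal A}
\newcommand{\cW}{\mathcal W}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\pf}{\smallskip\noindent\textit{Proof}. }
\newcommand{\epf}{\hfill$\blacksquare$\medskip}

\begin{document}

\title{A Small Second Singular Value Rules Out Default Cycles in Dynamic Financial Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the discrete-time model of cross-holdings with failure costs, organizations can fail and recover periodically while asset prices stay constant. We show that good mixing of ownership prevents this at every level of integration. If the cross-holding matrix $C$ is irreducible and Schur stable, and its second singular value is at most $1/100$ in the norm defined by its Frobenius eigenvectors, then every trajectory has finitely many failures. This holds for every network size and all asset values, thresholds, failure costs and initial states. In particular, random regular networks of large constant degree converge with high probability. We then determine how much asymmetry a cycle needs. Among networks of $n$ organizations with row and column sums at most a fixed $c\in(1/2,1)$, the least spectral norm of $C-C^\top$ that permits a cycle has order $1/\log n$. Finally, an ownership graph guarantees convergence for all admissible weights if and only if it has no directed cycle of length three or more.
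\end{abstract}

\begin{IEEEkeywords}
Systemic risk; Financial network; Periodic solutions; Diversification; Expander graphs.
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{T}{he} damage caused by a financial shock is usually assessed by computing an equilibrium of a network model. This presumes that the process of revaluation comes to rest. Stella, Bauso, Blanchini and Colaneri \cite{Stella25} showed that it need not. In their model, four organizations on a directed ring can fail and recover forever along a stable solution of period eight. They also excluded period two and studied the limits of trajectories that avoid the failure thresholds. Their work leaves open which networks converge.

Elliott, Golub and Jackson \cite{EGJ} describe a network by its \emph{integration}, the share of each organization held by others, and its \emph{diversification}, the extent to which this share is spread out. A directed ring is as undiversified as possible. In this paper, we ask whether default cycles survive in large, highly integrated networks with well-mixed ownership. Such networks can be sparse, have almost no reciprocal holdings, and contain many directed cycles. We prove that one spectral bound, independent of size and integration, forces them to converge.

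\textit{Related Works}. Static models of contagion go back to Eisenberg and Noe \cite{EN}. The model with cross-holdings and failure costs is due to \cite{EGJ}, and its sensitivity and complexity are studied in \cite{HK}. Dynamic versions appear in \cite{Stella23,Ramirez}. The dynamics are monotone, but the generic convergence theory for continuous time \cite{Hirsch} does not carry over, as the example of \cite{Stella25} shows.

For symmetric interactions, energy functions are a classical tool \cite{GO,MW}. Convergence of diffusively coupled bistable systems in continuous time is proved in \cite{VS}. Random asymmetric networks of bistable units with couplings of both signs can instead be chaotic \cite{SSA}. Expansion has been used to prove consensus in majority dynamics from biased initial states \cite{MNT}. To our knowledge, no earlier result derives convergence of the financial model from expansion.

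Our proofs borrow several ideas. Angeli \cite{Angeli} uses the signed area of input-output loops to analyze positive feedback. We estimate such areas with the dyadic argument of Rademacher and Menshov, and we remove a restriction on amplitudes in the spirit of Bilu and Linial \cite{BL}. The logarithm in our results, and the harmonic kernel that attains it, are familiar from triangular truncation \cite{KP}; see also \cite{CMM}. We construct waves by prescribing their signs, as in \cite{CF}.

\textit{Contribution}. The main result is Theorem~\ref{th:main}. An irreducible, Schur stable network converges for all parameters and initial states if its second singular value, in the norm of Section~\ref{sec:problem}, is at most $1/100$. The theorem also bounds the total number of failures and recoveries. It rests on a dimension-free area inequality for two-valued signals (Theorem~\ref{th:area}).

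We apply this inequality to two random models. Random $d$-regular networks with fixed $d\ge 40000$ converge with high probability, simultaneously at all integration levels. At any fixed integration level, so do the random networks of \cite{EGJ} when the mean degree grows faster than $\log n$.

We also prove two results with matching counterexamples. For row and column sums at most a fixed $c\in(1/2,1)$, the asymmetry needed for a cycle has order $1/\log n$ (Theorem~\ref{th:log}). The graphs that converge for all admissible weights are those with no directed cycle of length at least three (Theorem~\ref{th:graph}).

Section~\ref{sec:problem} states the model, and Section~\ref{sec:prelim} derives an energy balance. Section~\ref{sec:area} proves the area inequality. Sections~\ref{sec:main} and \ref{sec:recip} contain the convergence criteria. Section~\ref{sec:periodic} treats periodic solutions, and Section~\ref{sec:conc} concludes.

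\medskip
\noindent\textbf{Notation}. The vector of ones is $\one$. Inequalities and absolute values of vectors and matrices are entrywise. A matrix is Schur stable if its spectral radius is less than one, and $\|\cdot\|_2$ is the spectral norm.

Given a positive probability vector $\pi$, we put $\ip{x}{y}=\sum_i\pi_ix_iy_i$. The associated vector and operator norms are written $\|\cdot\|$, and the adjoint of $M$ is $M^*_{ij}=\pi_jM_{ji}/\pi_i$. The matrix $\Pi=\one\pi^\top$ is the orthogonal projection onto the constant vectors. For a set $U$ of indices, $I_U$ is the coordinate projection and $\pi(U)=\sum_{i\in U}\pi_i$. We use that $\|I_U\Pi I_{U'}\|=\sqrt{\pi(U)\pi(U')}$, and that $0\le M\le M'$ implies $\|M\|\le\|M'\|$.

\section{Problem Formulation}\label{sec:problem}
In the model of \cite{Stella23,Stella25}, the equity values of $n$ organizations obey
\[
V(t+1)=CV(t)+Dp-B\phi(V(t)-\underline V).
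\]
Here $C_{ij}\ge0$ is the fraction of organization $j$ held by $i$, the vector $Dp$ gives the values of primitive assets, and $\underline V$ contains the failure thresholds. The failure costs are $B={\rm diag}(\beta)$ with $\beta>0$. The indicator $\phi_i(x)$ equals $1$ if $x_i<0$ and $0$ otherwise. With $x=V-\underline V$ and $r=(C-I)\underline V+Dp$, the system becomes
\begin{equation}\label{eq:model}
x(t+1)=Cx(t)+r-B\phi(x(t)).
\end{equation}
We assume only that $C$ is nonnegative and Schur stable. In \cite{Stella25}, $C$ is also nonsingular, with zero diagonal and column sums less than one. Our examples of default cycles have the last two properties; we do not impose nonsingularity.

Organization $i$ \emph{switches} at time $t$ if $\phi_i(x(t+1))\ne\phi_i(x(t))$. Let $N_i$ be its total number of switches.

\begin{definition}
The network $C$ is \emph{convergent} if all $N_i$ are finite for every $r\in\mathbb R^n$, $\beta>0$ and $x(0)\in\mathbb R^n$.
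\end{definition}

After the last switch, $\phi(x(t))$ equals a constant $\bar\phi$, and $x(t)$ tends geometrically to $(I-C)^{-1}(r-B\bar\phi)$. Hence a convergent network has no nonconstant periodic solution. The limit is an equilibrium unless the value of a failed organization tends exactly to its threshold. This exception requires $r$ to lie in a finite union of hyperplanes.

Measuring each $x_i$ in a different positive unit preserves the form of \eqref{eq:model} and all switches. If $C$ is irreducible with Frobenius eigenvalue $c$, we take the entries of its right Frobenius eigenvector as units. In these \emph{balanced units},
\begin{equation}\label{eq:balanced}
C\one=c\one,\qquad \pi^\top C=c\pi^\top
\end{equation}
for a unique positive probability vector $\pi$. Jensen's inequality gives $\|C\|=c$. The second singular value of $C$ in this norm is
\[
\lambda(C):=\|C-c\Pi\|.
\]
Thus $c$ measures integration, and a small $\lambda(C)$ means that ownership is well mixed. If all row and column sums of $C$ are equal, $\lambda(C)$ is the ordinary second singular value.

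\section{Preliminary Results}\label{sec:prelim}
In this section and the next, $\pi$ is any positive probability vector. For summable signals $g,h:\mathbb Z\to\mathbb R^n$, let $\Delta g(t)=g(t+1)-g(t)$ and define
\[
Q(g)=\sum_t\|\Delta g(t)\|^2,\qquad
\cA_M(g,h)=\sum_t\ip{Mg(t)}{\Delta h(t)}.
\]
The second quantity is a weighted sum of the signed areas of the loops $(g_j,h_i)$.

\begin{definition}
A \emph{relay signal} is a finitely supported signal $g$ whose component $g_i$ takes values in $\{0,a_i\}$, for some $a\in\mathbb R^n$. It is a \emph{unit} relay signal if one can take $a\in\{-1,1\}^n$. We denote by $\alpha(M)$ the least constant such that
\[
|\cA_M(g,h)|\le\alpha(M)\sqrt{Q(g)Q(h)}
\]
for all relay signals $g,h$.
\end{definition}

Let $g,h$ be scalar unit relay signals with $\nu$ and $\nu'$ jumps. Since $\sum_t\Delta h(t)=0$, we may subtract from $g$ the midpoint of its two values in the sum below. Summation by parts exchanges the roles of $g$ and $h$. This gives
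\begin{equation}\label{eq:scalar}
\Big|\sum_tg(t)\Delta h(t)\Big|\le\tfrac12\min(\nu,\nu').
\end{equation}
Applying \eqref{eq:scalar} to each pair of components, with $\min(\nu,\nu')\le\sqrt{\nu\nu'}$, we obtain
\begin{equation}\label{eq:entrywise}
\alpha(M)\le\tfrac12\big\|\,|M|\,\big\|.
\end{equation}

For $\|M\|<1$ and a relay signal $g$, the \emph{response} $\xi$ is the solution of $\xi(t+1)=M\xi(t)+g(t)$ that vanishes in the distant past. It decays geometrically. We put
\begin{equation}\label{eq:W}
\cW_M(g):=\sum_t\ip{\xi(t+1)}{\Delta g(t)}
=\sum_{k\ge0}\cA_{M^k}\big(g(\cdot-k),g\big).
\end{equation}
The first lemma contains everything we need from the failure rule.

\begin{lemma}\label{lem:traj}
Let $\|C\|\le c<1$. Given a trajectory of \eqref{eq:model} and $T\ge1$, define the relay signal $g(t)=B\big(\phi(x(0))-\phi(x(t))\big)$ for $0\le t\le T$, and $g(t)=0$ otherwise. Then
\begin{equation}\label{eq:R}
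-\cW_C(g)\le R:=\frac{\|\beta\|\big(\|\beta\|+\|x(1)-x(0)\|\big)}{1-c}.
\end{equation}
Consequently, if $\gamma>0$ and $-\cW_C(g)\ge\gamma Q(g)$ for all relay signals, then $C$ is convergent and $\sum_i\pi_i\beta_i^2N_i\le R/\gamma$.
\end{lemma}

\pf Let $e=x(1)-x(0)$, and let $\xi$ be the response for $M=C$. For $0\le t\le T$ we have $x(t+1)-x(0)=C(x(t)-x(0))+e+g(t)$, so
\[
x(t+1)=x(0)+\sum_{k=0}^tC^ke+\xi(t+1).
\]
The definition of $\phi$ gives $x_i(t+1)\Delta g_i(t)\ge0$ for $0\le t<T$, and $x_i(0)g_i(T)\le0$. Since $g(0)=0$ and $\Delta g(T)=-g(T)$,
\begin{align*}
0&\le\sum_{t=0}^{T-1}\ip{x(t+1)}{\Delta g(t)}\\
&=\ip{x(0)}{g(T)}+\sum_{k=0}^{T-1}\ip{C^ke}{g(T)-g(k)}+\ip{\xi(T+1)}{g(T)}+\cW_C(g).
\end{align*}
Both $|g(t)|$ and $|g(T)-g(k)|$ are at most $\beta$. Hence the first three terms are at most $0$, $\|e\|\|\beta\|/(1-c)$ and $\|\beta\|^2/(1-c)$, respectively. This proves \eqref{eq:R}. Each switch of $i$ before time $T$ contributes $\pi_i\beta_i^2$ to $Q(g)$, so the last claim follows by letting $T\to\infty$. \epf

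The second lemma splits $\cW_M$ into a dissipation term and an area term.

\begin{lemma}\label{lem:energy}
Let $\|M\|<1$, $S=(M+M^*)/2$ and $A=(M-M^*)/2$. For a relay signal $g$ with response $\xi$,
\begin{equation}\label{eq:energy}
-\cW_M(g)=\frac12\sum_t\ip{(I+S)\Delta\xi(t)}{\Delta\xi(t)}-\cA_A(\xi,\xi),
\end{equation}
and $Q(g)\le(1+\|M\|)^2Q(\xi)$. Moreover, for $0\le c<1$,
\begin{equation}\label{eq:rankone}
-\cW_{c\Pi}(g)\ge\tfrac14Q(g).
\end{equation}
\end{lemma}

\pf Summation by parts gives $-\cW_M(g)=\sum_t\ip{g(t)}{\Delta\xi(t)}$. Substitute $g=\Delta\xi+(I-S)\xi-A\xi$. The increments of $\ip{(I-S)\xi}{\xi}$ sum to zero, so
\[
\sum_t\ip{(I-S)\xi}{\Delta\xi}=-\frac12\sum_t\ip{(I-S)\Delta\xi}{\Delta\xi}.
\]
This proves \eqref{eq:energy}. The bound on $Q(g)$ follows from $\Delta g(t)=\Delta\xi(t+1)-M\Delta\xi(t)$.

For $M=c\Pi$, the right side of \eqref{eq:energy} is $\frac12Q((I-\Pi)\xi)+\frac{1+c}2Q(\Pi\xi)$. Here $Q((I-\Pi)\xi)=Q((I-\Pi)g)$ and $Q(\Pi\xi)\ge Q(\Pi g)/(1+c)^2$, which gives \eqref{eq:rankone}. \epf

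\section{An Area Inequality}\label{sec:area}
The bound \eqref{eq:entrywise} is too weak for sparse networks, where $|C-c\Pi|$ has norm close to $2c$ even if $\lambda(C)$ is small. We now show that absolute values are needed only on small sets. Fix a real matrix $M$, an integer $s\ge3$ and a number $\eta\ge\|M\|$ such that
\begin{equation}\label{eq:smallset}
\big\|I_U|M|I_{U'}\big\|\le\eta\quad\text{whenever}\quad\pi(U)\pi(U')\le4^{-s}.
\end{equation}
Set
\[
\theta=\eta+\frac{s+1}2\|M\|.
\]
The idea is to cut time into blocks in which few organizations move. Condition \eqref{eq:smallset} controls the area within blocks, and $\|M\|$ controls the area between them.

\begin{lemma}\label{lem:unit}
For all unit relay signals $g,h$, we have $|\cA_M(g,h)|\le\theta\sqrt{Q(g)Q(h)}$.
\end{lemma}

\pf Put $\Omega=\sqrt{Q(g)Q(h)}$. For a block of times $J=\{t_1,\dots,t_2-1\}$, write
\[
\delta_Jg=g(t_2)-g(t_1),\qquad \bar g_J=\frac{g(t_1)+g(t_2)}2,\qquad Q_J(g)=\sum_{t\in J}\|\Delta g(t)\|^2,
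\]
and $\Omega_J=\sqrt{Q_J(g)Q_J(h)}$. For disjoint blocks, the Cauchy--Schwarz inequality gives $\sum_J\Omega_J\le\Omega$. Because every component takes only two values,
\begin{equation}\label{eq:sample}
\|\delta_Jg\|^2\le Q_J(g),\qquad\|\delta_Jh\|^2\le Q_J(h).
\end{equation}
Fix a finite time interval containing all jumps of $g$ and $h$. For a partition $\mathcal P$ of it into blocks, define the trapezoidal sum
\[
\mathcal T(\mathcal P)=\sum_{J\in\mathcal P}\ip{M\bar g_J}{\delta_Jh}.
\]

\emph{Step 1: the partition.} Let $U_J$ and $U'_J$ be the sets of components of $h$ and $g$, respectively, that jump in $J$. Call $J$ \emph{light} if $\pi(U_J)\pi(U'_J)\le4^{-s}$. Starting from the left, take a longest light block, possibly empty, and then a block consisting of the next single time. Repeat until the interval is exhausted, and discard empty blocks.

The union $J$ of each completed pair is not light, so $\Omega_J\ge\sqrt{\pi(U_J)\pi(U'_J)}>2^{-s}$. There are therefore at most $2^s\Omega$ completed pairs. The resulting partition $\mathcal P_0$ has at most $2^{s+1}\Omega+1$ blocks.

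\emph{Step 2: area within blocks.} The contribution of $J\in\mathcal P_0$ to $\cA_M(g,h)-\mathcal T(\mathcal P_0)$ is $\sum_{i,j}\pi_iM_{ij}\ell_{ij}$, where
\[
\ell_{ij}=\sum_{t\in J}\big(g_j(t)-\bar g_{J,j}\big)\Delta h_i(t)
=-\sum_{t\in J}\big(h_i(t+1)-\bar h_{J,i}\big)\Delta g_j(t).
\]
The two sums agree because $(g_j-\bar g_{J,j})(h_i-\bar h_{J,i})$ has the same value at $t_1$ and $t_2$. If $g_j$ and $h_i$ jump $\nu_j$ and $\nu'_i$ times in $J$, then $|\ell_{ij}|\le\min(\nu_j,\nu'_i)\le\sqrt{\nu_j\nu'_i}$.

The vectors $(\sqrt{\nu_j})_j$ and $(\sqrt{\nu'_i})_i$ are supported on $U'_J$ and $U_J$, and their squared norms are $Q_J(g)$ and $Q_J(h)$. By \eqref{eq:smallset}, a light block contributes at most $\eta\Omega_J$ in absolute value. A block $\{t\}$ contributes $-\frac12\ip{M\Delta g(t)}{\Delta h(t)}$, which obeys the same bound since $\eta\ge\|M\|$. Hence
\[
|\cA_M(g,h)-\mathcal T(\mathcal P_0)|\le\eta\Omega.
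\]

\emph{Step 3: merging blocks.} Merging a block $J$ with the next block $J'$ changes $\mathcal T$ by
\[
\tfrac12\ip{M\delta_{J'}g}{\delta_Jh}-\tfrac12\ip{M\delta_Jg}{\delta_{J'}h}.
\]
By \eqref{eq:sample} and Cauchy--Schwarz, this is at most $\frac12\|M\|\Omega_{J\cup J'}$ in absolute value. Merge all blocks in consecutive pairs, leaving the last one alone if necessary. Such a round changes $\mathcal T$ by at most $\frac12\|M\|\Omega$. After $s-3$ rounds we reach a partition $\mathcal P_1$ with at most $16\Omega+2$ blocks, and
\[
|\mathcal T(\mathcal P_0)-\mathcal T(\mathcal P_1)|\le\frac{s-3}2\|M\|\Omega.
\]

\emph{Step 4: the remaining sum.} Let $a\in\{-1,1\}^n$ be the amplitude vector of $g$. Since $\sum_J\delta_Jh=0$, we may replace $\bar g_J$ in $\mathcal T(\mathcal P_1)$ by $\bar g_J-a/2$, whose norm is at most $1/2$. By \eqref{eq:sample},
\[
|\mathcal T(\mathcal P_1)|\le\tfrac12\|M\|\sum_J\|\delta_Jh\|\le\tfrac12\|M\|\sqrt{(16\Omega+2)Q(h)}.
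\]
Summation by parts gives $\mathcal T(\mathcal P_1)=-\sum_J\ip{M\delta_Jg}{\bar h_J}$, so the same bound holds with $Q(g)$ in place of $Q(h)$. The smaller of the two is at most $\Omega$. Hence $|\mathcal T(\mathcal P_1)|\le\|M\|(2\Omega+1/8)$.

Steps 2--4 give $|\cA_M(g,h)|\le\theta\Omega+\|M\|/8$. Apply this to $m$ well-separated repetitions in time of the pair $(g,h)$. Both $\cA_M(g,h)$ and $\Omega$ are multiplied by $m$. Dividing by $m$ and letting $m\to\infty$ removes the additive term. \epf

Failure costs may differ by many orders of magnitude, so we need arbitrary amplitudes.

\begin{theorem}\label{th:area}
Let $M$, $s$, $\eta$ and $\theta$ be as above. Suppose that all row sums of $|M|$ and $|M^*|$ are at most $\kappa$. Then, for every $L\ge1$,
\begin{equation}\label{eq:area}
\alpha(M)\le\theta\ln L+\frac{\kappa}{2L}.
\end{equation}
\end{theorem}

\pf For unit relay signals, \eqref{eq:scalar} and the bounds on the row sums give
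\begin{equation}\label{eq:endpoint}
|\cA_M(g,h)|\le\frac\kappa2\min\big(Q(g),Q(h)\big).
\end{equation}
Now let $g,h$ be nonzero relay signals, scaled so that $Q(g)=Q(h)=1$. For $y>0$, let $g^y_i(t)$ be the sign of $g_i(t)$ if $|g_i(t)|>y$, and zero otherwise. Then $g^y$ is a unit relay signal, and
\[
g=\int_0^\infty g^y\,dy,\qquad\int_0^\infty y\,Q(g^y)\,dy=\frac12.
\]
Define $h^z$ in the same way, so that $\cA_M(g,h)=\iint\cA_M(g^y,h^z)\,dy\,dz$. In the region $1/L\le y/z\le L$, Lemma~\ref{lem:unit} gives
\[
|\cA_M(g^y,h^z)|\le\frac\theta2\Big(\frac yzQ(g^y)+\frac zyQ(h^z)\Big),
\]
and the right side integrates to $\theta\ln L$. In the region $z<y/L$, the bound $\frac\kappa2Q(g^y)$ from \eqref{eq:endpoint} integrates to $\kappa/(4L)$. The region $y<z/L$ is symmetric. \epf

\section{Convergence of Well-Mixed Networks}\label{sec:main}
We can now prove the main result. The Frobenius mode amplifies shocks by the factor $1/(1-c)$, but by \eqref{eq:rankone} it leaves a fixed amount of dissipation. It remains to show that the other modes cannot make up this loss.

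\begin{theorem}\label{th:main}
Let $C\ge0$ be irreducible, with Frobenius eigenvalue $c<1$. If
\[
\lambda(C)\le\frac1{100},
\]
then $C$ is convergent. Moreover, in the balanced units \eqref{eq:balanced}, every trajectory of \eqref{eq:model} satisfies
\begin{equation}\label{eq:count}
\sum_i\pi_i\beta_i^2N_i\le\frac{300}{1-c}\,\|\beta\|\big(\|\beta\|+\|x(1)-x(0)\|\big).
\end{equation}
\end{theorem}

\pf Let $E=C-c\Pi$. By \eqref{eq:balanced}, $E\Pi=\Pi E=0$. Hence $E^k=C^k-c^k\Pi$ for $k\ge1$, and $\|E^k\|\le100^{-k}$. Since $C$ is nonnegative,
\[
|E^k|\le C^k+c^k\Pi=E^k+2c^k\Pi.
\]
The middle expression and its adjoint have row sums $2c^k\le2$. The last expression gives
\[
\big\|I_U|E^k|I_{U'}\big\|\le100^{-k}+2\sqrt{\pi(U)\pi(U')}.
\]
Apply Theorem~\ref{th:area} to $M=E^k$ with
\[
s=8k,\qquad\eta=100^{-k}+2\cdot256^{-k},\qquad\kappa=2,\qquad L=16^k.
\]
We obtain $\alpha(E^k)\le k\theta_k\ln16+16^{-k}$, where $\theta_k=(4k+\frac32)100^{-k}+2\cdot256^{-k}$. Summing the series,
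\[
\sum_{k\ge1}k\theta_k=\frac{4\cdot10100}{99^3}+\frac{150}{99^2}+\frac{512}{255^2}<0.0649.
\]
As $\ln16<2.773$, it follows that
\[
\sum_{k\ge1}\alpha(E^k)<0.18+\frac1{15}=\frac14-\frac1{300}.
\]
A time shift of a relay signal is a relay signal with the same value of $Q$. Thus \eqref{eq:W} and \eqref{eq:rankone} give, for every relay signal $g$,
\[
-\cW_C(g)=-\cW_{c\Pi}(g)-\sum_{k\ge1}\cA_{E^k}\big(g(\cdot-k),g\big)\ge\frac1{300}Q(g).
\]
Lemma~\ref{lem:traj} yields both claims. \epf

\textit{Remark}. Suppose in addition that all row and column sums equal $c$, that all failure costs equal $b$, and that $|x_i(1)-x_i(0)|\le b$ for all $i$. Then \eqref{eq:count} allows at most $600n/(1-c)$ failures and recoveries over the entire future.

\begin{corollary}\label{cor:regular}
Fix $d\ge40000$, and let $P_1,\dots,P_d$ be independent uniform $n\times n$ permutation matrices. With probability tending to one as $n\to\infty$, the network $C=\frac cd(P_1+\dots+P_d)$ is convergent for every $c\in(0,1)$.
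\end{corollary}

\pf By the theorem of Bordenave and Collins \cite{BC}, for fixed $d\ge3$ and $\varepsilon>0$, the second singular value of $\sum_kP_k$ is at most $2\sqrt{d-1}+\varepsilon$ with probability tending to one. Here $2\sqrt{d-1}/d<1/100$. A doubly stochastic matrix with second singular value less than one is irreducible, so Theorem~\ref{th:main} applies. \epf

The corollary remains true conditionally on a zero diagonal, since that event has limiting probability $e^{-d}>0$. The next two examples explain the hypotheses of Theorem~\ref{th:main}.

\begin{example}
Small holdings alone do not suffice. Let $C_0$ and $x_0(t)$ be the four-organization network and the periodic solution of \cite[Example~2]{Stella25}. Replace each organization by $m$ copies and take $C=C_0\otimes\frac1m\one\one^\top$. Every holding is at most $0.8/m$, yet $x_0(t)\otimes\one$ is a periodic solution. Here $\lambda(C)=0.8$.
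\end{example}

\begin{example}
Monotonicity and mixing alone do not suffice either. Let $C$ have a nonreal eigenvalue $\mu$, and choose $k>0$ with $|\mu+k|=1$. The monotone system $x(t+1)=Cx(t)+k\,{\rm sat}(x(t))$ is linear near the origin and has small rotating solutions there. This applies to $C=0.9\Pi+0.01P$, with $\pi$ uniform and $P$ a cyclic permutation matrix of order $n\ge3$, although $\lambda(C)=1/100$. The two-valued form of the failure cost is therefore essential to the theorem.
\end{example}

\section{Nearly Reciprocal Networks}\label{sec:recip}
Networks with several communities have several large singular values. For them, we bound the antisymmetric part of $C$. The constant now depends on the level of integration.

\begin{theorem}\label{th:recip}
Let $C\ge0$. Suppose that, for some positive probability vector $\pi$, we have $\|C\|\le c<1$ and
\[
\alpha(A)\le\frac{(1-c)^3}{16},\qquad A=\frac{C-C^*}2.
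\]
Then $C$ is convergent, and $\sum_i\pi_i\beta_i^2N_i\le16R/(1-c)$, with $R$ as in \eqref{eq:R}.
\end{theorem}

\pf Let $g$ be a relay signal with response $\xi$, so that $\xi_i=\sum_{k\ge0}\sum_j(C^k)_{ij}\,g_j(\cdot-k-1)$. We write $\xi$ as an average of relay signals. Put $v_j=\big(\sum_t(\Delta g_j(t))^2\big)^{1/2}$ and $w=(I-C)^{-1}v$.

Independently for each $i$ with $w_i>0$, choose a pair $(k,j)$ with probability $(C^k)_{ij}v_j/w_i$, and set $h_i=(w_i/v_j)\,g_j(\cdot-k-1)$. If $w_i=0$, set $h_i=0$. Then $h$ is a random relay signal with
\[
\mathbb Eh=\xi,\qquad Q(h)=\|w\|^2\le\frac{Q(g)}{(1-c)^2}.
\]
Let $h'$ be an independent copy of $h$. The sums $\sum_t\|h(t)\|$ are uniformly bounded, so we may exchange sums and expectations to get
\[
\cA_A(\xi,\xi)=\mathbb E\,\cA_A(h,h')\le\frac{\alpha(A)}{(1-c)^2}Q(g)\le\frac{1-c}{16}Q(g).
\]
By Lemma~\ref{lem:energy}, the dissipation term in \eqref{eq:energy} is at least $\frac{1-c}2Q(\xi)\ge\frac{1-c}8Q(g)$. Hence $-\cW_C(g)\ge\frac{1-c}{16}Q(g)$, and Lemma~\ref{lem:traj} applies. \epf

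The next result covers the random networks of \cite{EGJ}, as well as variants with communities or with a core and a periphery. Only the link probabilities are required to be symmetric.

\begin{corollary}\label{cor:egj}
Fix $c\in(0,1)$ and $K\ge1$, and let $d=d(n)$ satisfy $d/\ln n\to\infty$. Let $q=(q_{ij})$ be a symmetric matrix of probabilities with $q_{ii}=0$, $q_{ij}\le Kd/n$ and $d_j:=\sum_iq_{ij}\ge d$. Draw $G_{ij}\in\{0,1\}$ with mean $q_{ij}$, independently over ordered pairs. Put $C_{ij}=cG_{ij}/\sum_kG_{kj}$, with $0/0=0$. Then $C$ is convergent with probability tending to one.
\end{corollary}

\pf Take $\pi_i$ proportional to $1/d_i$. Since $d\le d_i\le Kd$, all ratios $\pi_i/\pi_j$ are at most $K$, and $\|M\|\le\sqrt K\|M\|_2$ for every $M$. The matrix $\bar C_{ij}=cq_{ij}/d_j$ is self-adjoint with column sums $c$. Hence $\|\bar C\|=c$. Also, $\bar C\le K^2\Pi$.

By the Chernoff bound, with probability tending to one all row and column sums of $G$ are $1+o(1)$ times their means. The matrix Bernstein inequality \cite[Theorem~1.6]{Tropp} gives
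\[
\Pr\big(\|G-q\|_2\ge\tau\big)\le2n\exp\Big(-\frac{\tau^2/2}{Kd+\tau/3}\Big),
\]
so $\|G-q\|_2=o(d)$ with probability tending to one. We work on these events. As $\|q\|_2\le Kd$, they imply $\delta:=\|C-\bar C\|=o(1)$.

We have $\|A\|\le\delta$ and $|A|=|A^*|\le(C+C^*)/2$. For large $n$, the last matrix has row sums at most $2K$. It is within $\delta$ of $\bar C$ in norm, so \eqref{eq:smallset} holds for $A$ with $\eta=K^22^{-s}+\delta$. By Theorem~\ref{th:area},
\[
\alpha(A)\le\Big(K^22^{-s}+\frac{s+3}2\delta\Big)\ln L+\frac KL.
\]
Choosing first $L$, then $s$, and then $n$ large makes this arbitrarily small. Since $\|C\|\le c+\delta$, Theorem~\ref{th:recip} applies with $(1+c)/2$ in place of $c$. \epf

\section{Periodic Solutions}\label{sec:periodic}
Theorem~\ref{th:main} allows a perturbation of $c\Pi$ whose size does not depend on $n$. We now show that general symmetric networks have no such margin, and we find the order of the margin they do have.

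In the constructions, we take $r=\one$ and $\beta=2\one$. Away from zero components, \eqref{eq:model} then reads
\begin{equation}\label{eq:sign}
x(t+1)=Cx(t)+{\rm sign}(x(t)).
\end{equation}
A periodic solution with no zero component is locally asymptotically stable, because small deviations evolve by the Schur stable matrix $C$. It also persists under small changes of $C$, because the periodic response to a prescribed sign sequence is continuous in $C$.

\begin{theorem}\label{th:log}
Fix $c\in(0,1)$ and put $L=16/(1-c)^3$. Consider nonnegative $n\times n$ matrices, $n\ge2$, with zero diagonal and all row and column sums at most $c$.
\begin{enumerate}
\item Every such matrix with $\|C-C^\top\|_2\le1/(5L\ln L\,\ln n)$ is convergent.
\item If $c>1/2$ and $n$ is sufficiently large, there is such a matrix with $\|C-C^\top\|_2\le8/\ln n$ for which \eqref{eq:sign} has a nonconstant, locally asymptotically stable periodic solution.
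\end{enumerate}
\end{theorem}

\pf 1) Take $\pi$ uniform, so that $\|C\|\le c$, and let $s=\lfloor\log_2n\rfloor+2$. Then $4^{-s}<n^{-2}$, so one of the sets in \eqref{eq:smallset} is empty. For $A=(C-C^\top)/2$ we may therefore take $\eta=\|A\|$ and $\kappa=1$. This gives
\[
\theta=\frac{s+3}2\|A\|\le3\|A\|\log_2n\le\frac1{2L\ln L}.
\]
Theorem~\ref{th:area} yields $\alpha(A)\le1/L$, and Theorem~\ref{th:recip} applies.

2) First let $n$ be even. Put $m=\lfloor\sqrt n\rfloor$ and $H=\sum_{l=1}^m1/l$, so that $H\ge\ln(m+1)\ge\frac12\ln n$. For a number $\gamma\in(1/2,c)$ chosen below, define the circulant matrix
\[
C_{i,i-l}=\frac\gamma{lH},\qquad l=1,\dots,m,
\]
with indices modulo $n$ and all other entries zero. The classical bound $|\sum_{l=1}^m\sin(l\omega)/l|<2$, valid for all $m$ and $\omega$ \cite{Gronwall}, gives $\|C-C^\top\|_2\le4/H\le8/\ln n$.

Let $\sigma$ be the $n$-periodic sequence equal to $1$ for $-n/2<j\le0$ and to $-1$ for $0<j\le n/2$. Let $Z_k$ be a sum of $k$ independent variables, each equal to $l-1$ with probability $1/(lH)$, $l=1,\dots,m$. Define
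\[
Y(j)=\sum_{k\ge1}\gamma^k\,\mathbb E\,\sigma(j-Z_k),\qquad x_i(t)=Y(i-t+1)+\sigma(i-t+1).
\]
Then $(Cx(t))_i=Y(i-t)$, and hence $x_i(t+1)=(Cx(t))_i+\sigma(i-t)$. Thus $x$ solves \eqref{eq:sign} if $Y(j)+\sigma(j)$ has the sign of $\sigma(j-1)$ for all $j$. Both $Y$ and $\sigma$ change sign under a shift by $n/2$. It therefore suffices to check, for $|j|\le n/4$, that
\begin{equation}\label{eq:front}
Y(j)>-1\ \ (j\le0),\qquad Y(1)>1,\qquad Y(j)<1\ \ (j\ge2).
\end{equation}

Compare $Y$ with $Y_0(j)=\sum_{k\ge1}\gamma^k\big(1-2\Pr(Z_k<j)\big)$. For $|j|\le n/4$, the terms with $k\le n/(4m)$ in the two series agree. Hence
\begin{equation}\label{eq:tail}
|Y(j)-Y_0(j)|\le\frac{2c^{\sqrt n/4}}{1-c}.
\end{equation}
The sequence $Y_0$ is nonincreasing and is positive for $j\le0$. Moreover,
\[
Y_0(1)-Y_0(2)\ge2\gamma\Pr(Z_1=1)\ge\frac1{2H}.
\]
At $\gamma=1/2$ we have $Y_0(1)+Y_0(2)<2$. Since $\Pr(Z_k<2)\le3/(2H)$, at $\gamma=c$ this sum is at least $\frac{2c}{1-c}(1-3/H)$, which exceeds $2$ for large $n$. Choose $\gamma\in(1/2,c)$ so that the sum equals $2$. Then
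\[
Y_0(1)\ge1+\frac1{4H},\qquad Y_0(2)\le1-\frac1{4H}.
\]
For large $n$, the error in \eqref{eq:tail} is less than $1/(4H)$, and \eqref{eq:front} follows. The solution has period $n$ and no zero component.

For odd $n$, use the construction for $n-1$ and add an isolated organization with $x_i=1$. The bound $H\ge\frac12\ln n$ still holds because $(m+1)^2\ge n$. \epf

\textit{Remark}. For even $n$, the matrix above is irreducible and has $\lambda(C)\le\gamma<c$. Thus $1/100$ in Theorem~\ref{th:main} cannot be replaced by any number greater than $1/2$.

\medskip
Finally, we determine what can be concluded from the ownership graph alone.

\begin{theorem}\label{th:graph}
Let $\mathcal G$ be a directed graph without loops. Call $C\ge0$ admissible if its column sums are less than one and its positive entries correspond exactly to the arcs of $\mathcal G$. Every admissible $C$ is convergent if and only if $\mathcal G$ has no simple directed cycle of length at least three.
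\end{theorem}

\pf Suppose there is no such cycle. Every arc within a strongly connected component lies on a simple directed cycle, so it is reciprocated. Each component is therefore a tree with arcs in both directions. On each tree, choose positive weights with $\pi_iC_{ij}=\pi_jC_{ji}$.

Number the components so that $C$ is block lower triangular. Multiply the weights of the $k$th component by $\varepsilon^k$ and normalize. In the orthonormal coordinate basis, $C$ has entries $\sqrt{\pi_i/\pi_j}\,C_{ij}$. Its diagonal blocks are symmetric and independent of $\varepsilon$, and its other blocks tend to zero as $\varepsilon\to0$. Hence $\|C\|$ tends to the spectral radius of $C$, and $\alpha(A)\to0$ by \eqref{eq:entrywise}. Theorem~\ref{th:recip} applies for small $\varepsilon$.

Conversely, take a cycle of length $k\ge3$, indexed modulo $k$, and put $C_{i,i-1}=2/3$ along it. For the moment, give all other arcs weight zero and keep all other organizations at $x_i=1$. Let $\sigma$ be the $2k$-periodic sequence equal to $1$ for $0\le\tau<k$ and to $-1$ for $-k\le\tau<0$. Put $Y(\tau)=\sum_{l\ge1}(2/3)^l\sigma(\tau+l)$, so that
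\begin{equation}\label{eq:ring}
Y(\tau-1)=\tfrac23\big(Y(\tau)+\sigma(\tau)\big).
\end{equation}
Then $x_i(t)=Y(t-2i-1)+\sigma(t-2i-1)$ satisfies $x_i(t+1)=\frac23x_{i-1}(t)+\sigma(t-2i)$. It solves \eqref{eq:sign} if $Y(\tau)+\sigma(\tau)$ has the sign of $\sigma(\tau+1)$ for all $\tau$.

Since $Y$ and $\sigma$ change sign under a shift by $k$, it suffices that $Y(-1)>1$ and $Y(\tau)<1$ for $-k\le\tau\le-2$. As $(2/3)^k<1/3$,
\[
Y(-1)=2\,\frac{1-(2/3)^k}{1+(2/3)^k}\in(1,2),
\]
and \eqref{eq:ring} gives the other inequalities by induction. This periodic solution has no zero component, so it persists when the remaining arcs receive small positive weights. \epf

\section{Conclusions}\label{sec:conc}
Default cycles cannot occur in an irreducible, Schur stable network with $\lambda(C)\le1/100$, however large or integrated it is. Under the degree conditions of Corollaries~\ref{cor:regular} and \ref{cor:egj}, they are also absent with high probability from two standard random models. For these networks, failures and recoveries stop after every shock.

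The numerical constants are conservative. The best constant in Theorem~\ref{th:main} lies between $1/100$ and $1/2$, and we have not determined it. We also leave open the least degree for which Corollary~\ref{cor:regular} holds.

\end{document}
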